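\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calZ}{\mathcal Z}

\title{\textbf{Amplifying Random Features Twice:\\ Step-Size Decay and Loss of Plasticity in Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer ReLU networks trained by gradient descent learn XOR cluster data by amplifying weak features that are present at random initialization. We ask whether they can do so twice: once XOR has been learned, we negate the labels and continue training. We show that the outcome is decided by the step-size used on the \emph{first} task. If it is a dimension-independent constant, the network learns the negated labels in a constant number of steps. If the first task ends with a short stretch of small steps, the network misclassifies half of the data at every later iteration, even when the step-size is raised again. This failure occurs with clean labels, and a vanishing amount of label noise in the first task extends it to widths exponential in the dimension. The proof follows the component of each neuron that the first task does not use. Large steps preserve the spread of this component across neurons, whereas small steps drive every neuron to the same equilibrium.
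\end{abstract}

\section{Introduction}
Analyses of feature learning typically start from random weights, and the randomness is essential to them. A clear example is the work of Frei, Chatterji and Bartlett~\cite{FCB23} on data with positive clusters at $\pm\mu_1$ and negative clusters at $\pm\mu_2$. Each positive neuron starts with a small random correlation with $\mu_1$, and gradient descent amplifies it, sending about half of these neurons to $+\mu_1$ and half to $-\mu_1$. Meanwhile their correlations with $\mu_2$ stay of the order of the step-size. In~\cite{FCB23} this second fact is called almost-orthogonality, and it is used to bound an error term.

Networks are often trained again after their first task, and they can then learn worse than a fresh network, a phenomenon known as loss of plasticity~\cite{AA20,Doh24}. For XOR, the simplest second task is to negate the labels. The problem is no harder than before, but the positive neurons must now find $+\mu_2$ and $-\mu_2$, and all they have to amplify is the error term left over from the first task. Does that term still contain enough randomness?

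In this work, we show that this depends on how the first task ends. With the large constant step-size of~\cite{FCB23}, a network of constant width learns the negated labels in a constant number of steps. With a small step-size, it learns XOR equally well but \emph{never} learns the negation. A short cool-down at the end of the first task is enough to cause this, although it barely moves the weights and changes no prediction on the training set. A large step-size on the second task does not undo the damage. Moreover, the hidden layer comes to map two oppositely labeled clusters of training points to the zero vector, so refitting the output layer does not undo it either.

Our proof studies the coordinate of a positive neuron along $\mu_2$. The two negative clusters push this coordinate towards zero from either side. When the steps are large, it jumps back and forth across zero. The jumps exchange two intervals, an operation that preserves Lebesgue measure, and so a constant fraction of the neurons remains on each side. When the steps are small, the neuron settles where the two pushes balance. Negating the labels turns this stable equilibrium into an unstable one, and we show that it also displaces it slightly. Every positive neuron is then on the same side of the new equilibrium, and all of them move to the same cluster. A deterministic argument shows that the other cluster is never recovered.

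\subsection{Related work}
Training on a single XOR task has been analyzed in many settings, including~\cite{BG19,BGJ22,FCB23,Xu24,Gla24}. A narrow network can miss a cluster because of an unlucky initialization, and overparameterization makes this unlikely~\cite{BG19,BGJ22}. In our setting the neurons make a common choice, so there is no such gain from width. Small initializations are known to align neurons along a few directions~\cite{MBG18}, and Boursier and Flammarion~\cite{BF25} give a three-point regression problem on which this leads to a spurious stationary point at every width. Our second task, by contrast, is easily learned from the original initialization.

Loss of plasticity has mostly been studied experimentally; Lyle et al.~\cite{Lyl24}, for instance, observe units dying just after a change of labels. On the theoretical side, Joudaki et al.~\cite{Jou26} prove that sets of frozen or cloned units are invariant under gradient descent once they are entered, and Wang et al.~\cite{Wan26} construct checkpoints on which structural measures of plasticity are misleading. The closest work we know is that of Zhao et al.~\cite{Zha26}. They consider two ReLU units that pretraining brings close together, and show that gradient flow can mispredict how long finite-batch SGD then needs to adapt. In the other direction, \cite{Ovp26} gives conditions under which the loss of plasticity vanishes with increasing width. We follow wide networks from random initialization through both tasks and obtain a failure that lasts for all time.

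Finally, Yano et al.~\cite{Yan26} find that language models pretrained without learning rate decay perform better after fine-tuning, and relate this to sharpness; see also~\cite{Wat26} for the effect of annealing on forgetting. To our knowledge, ours is the first proof that decaying the step-size can take a network that would learn its next task and make it permanently unable to.

\section{Preliminaries}
We use the model of~\cite{FCB23}. Let $\mu_1,\mu_2\in\R^d$ be orthonormal and let $\calM=\{\pm\mu_1,\pm\mu_2\}$. A sample is $x=\mu+z$, where $\mu$ is uniform on $\calM$ and $z$ is an independent log-concave vector with mean zero and covariance $\sigma^2I_d$. Its clean label is $\tilde y(\mu)$, where $\tilde y(\pm\mu_1)=1$ and $\tilde y(\pm\mu_2)=-1$. The observed label $y$ is the clean label, flipped with a probability that may depend arbitrarily on $\mu$ and $x$. We write $\eta_\mu$ for the probability of a flip given the cluster $\mu$, and $\eta$ for the average of the $\eta_\mu$. By the \emph{Gaussian model} we mean the case in which $z$ is Gaussian and the flip probability depends only on $\mu$.

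The training set consists of $n$ independent samples $(x_i,y_i)$, with offsets $z_i$ and clean labels $\tilde y_i$. Let $I_\mu$ index the samples from cluster $\mu$ and let $\calN$ index those with flipped labels. The network is
\[
f(x;W)=\sum_{j=1}^m\frac{s_j}{\sqrt m}\,\phi(\ip{w_j}{x}),\qquad \phi(u)=\max\{u,0\},
\]
where $m$ is even and the fixed signs $s_j$ are half $+1$ and half $-1$. The entries of $W^{(0)}$ are independent $\mathsf N(0,\omega^2)$ variables, and we put $\rho=\omega\sqrt{md}$. We run gradient descent on the average logistic loss, with any convention $\phi'(0)\in[0,1]$, in two phases:
\begin{enumerate}
\item steps $t=0,\dots,T-1$ use the labels $y_i$;
\item steps $t\ge T$ use the same inputs with the negated clean labels $-\tilde y_i$.
\end{enumerate}
Step $t$ has size $\alpha_t$, and $\tau_t=\sum_{k<t}\alpha_k$ is the elapsed \emph{time}. The first-phase schedule is fixed in advance, while the second may depend on the run. The clean test errors on the two tasks are
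\[
\err_+(W)=\P\big(\tilde yf(x;W)\le0\big),\qquad \err_-(W)=\P\big(-\tilde yf(x;W)\le0\big).
\]

Fix $L\ge1$, a bound on the duration of the first phase. Constants $c,K$, with or without subscripts, and those hidden in $O(\cdot)$ depend only on $L$; the value of $c>0$ may change between occurrences. The constant $C$ is taken sufficiently large in terms of all of these. Our estimates have accuracy
\[
\kappa:=\frac{\log d}{\sqrt d}+\sqrt{\frac dn}.
\]
For $\delta\in(0,1/2)$, we assume throughout that:
\begin{enumerate}[label=(A\arabic*)]
\item $d\ge C\max\{\log^2(n/\delta),\log(m/\delta)\}$;
\item $\sigma^2\le1/(C^2d)$;
\item $\kappa\le1/C$;
\item $\eta\le1/C$;
\item $m\ge C\log(1/\delta)$;
\item $0<\rho\le1/C^2$;
\item $0<\alpha_t\le1/\sqrt C$ for all $t$, and $1/4\le\tau_T\le L$.
\end{enumerate}
These differ from the assumptions of~\cite{FCB23} in two places. Assumption (A3) puts us in the regime $n\gg d$, and (A7) drops their lower bound $\alpha\ge1/(2\sqrt C)$ on the step-size.

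\section{Main results}
We first record that the lower bound on the step-size is not needed for learning one task. This is a small variation on the main theorem of~\cite{FCB23}.

\begin{proposition}\label{prop:first}
With probability at least $1-\delta$, we have $\tilde y_if(x_i;W^{(T)})>0$ for all $i$, and $\err_+(W^{(T)})\le1/n$.
\end{proposition}

Exchanging $\mu_1$ and $\mu_2$ shows that a fresh network also learns the negated labels, with any schedule allowed by (A7). Our first theorem says that a network trained with large steps keeps this ability.

\begin{theorem}[Large steps preserve plasticity]\label{thm:large}
Suppose that $\alpha_t=\alpha$ for all $t<T$, that $\alpha T\le1/2$, and that
\[
\kappa\le\frac{\alpha\min\{\alpha,\sigma\sqrt d\}}{C},\qquad m\ge\frac{C\log(1/(\alpha\delta))}{\alpha\,\sigma\sqrt d}.
\]
There is a constant $K$ such that, with probability at least $1-2\delta$, the following holds for every second-phase schedule. At the first step $T'$ with $\tau_{T'}-\tau_T\ge K/(\sigma\sqrt d)$, we have $-\tilde y_if(x_i;W^{(T')})>0$ for all $i$, and
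\[
\err_-(W^{(T')})\le1/n.
\]
\end{theorem}

The theorem allows general log-concave clusters and general label noise. When $\sigma^2=1/(C^2d)$, it applies to the step-size and stopping time of~\cite{FCB23} as soon as $m$ and $1/\kappa$ exceed suitable constants, and relearning then takes a constant number of steps of the same size. Our second theorem shows what happens when the first phase ends with small steps.

\begin{theorem}[Small steps destroy plasticity]\label{thm:small}
Consider the Gaussian model with $\rho\ge C\sigma$ and $m\ge C/\delta^3$. Let $\bar\alpha=\max_{t<T}\alpha_t$ and $\bar\kappa=\kappa+\bar\alpha\log(1/\bar\alpha)$. Suppose that the first phase ends with a run of steps of size at most $\sigma\rho/4$ whose total duration is at least $K\bar\kappa$, for a suitable constant $K$. Suppose also that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $m\le\delta^2/(C\bar\kappa^2)$;
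\item $|\eta_\mu-\eta_{-\mu}|\ge C\bar\kappa/\delta^2$ for $\mu=\mu_1$ and for $\mu=\mu_2$.
\end{enumerate}
Then with probability at least $1-2\delta$ there are two clusters, one from each class, such that the following hold for every second-phase schedule.
\begin{enumerate}
\item For all $t\ge T$, every training point of these clusters has $-\tilde y_if(x_i;W^{(t)})\le0$, and
\[
\err_-(W^{(t)})\ge\frac12-\frac1n.
\]
\item The steps $k\in[T,t)$ at which $\phi(W^{(k)}x_i)\ne0$ for some training point of these clusters have total duration $O(mn\log(2+\tau_t))$.
\end{enumerate}
\end{theorem}

As in~\cite{FCB23}, an output of zero counts as an error. If it is instead assigned to a fixed class, one of the two clusters is still misclassified, so the error is at least $1/4-1/n$. With a constant second-phase step-size, part 2 says that both clusters have hidden representation exactly zero at all but logarithmically many steps. At those steps, every function of the hidden layer errs on about a quarter of the training set.

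If all first-phase steps are at most $\sigma\rho/4$, then $\bar\kappa\le2\kappa$. Case (i) then covers noiseless data for widths up to order $\min\{d/\log^2d,\,n/d\}$. Case (ii) covers all widths up to the limit $\delta e^{d/C}$ in (A1), and the noise it requires tends to zero as $d$ and $n/d$ grow.

The two theorems can be applied to a single run, just before and just after a cool-down.

\begin{corollary}\label{cor}
Consider the Gaussian model with $\sigma^2=1/(C^2d)$, $\rho=1/C^2$, and fixed noise rates satisfying (A4) and $\eta_\mu\ne\eta_{-\mu}$ for all $\mu$. Fix $\delta$ and a sufficiently small $\alpha>0$. There are $m_0,\kappa_0>0$, independent of $d$, such that under (A1), $m\ge m_0$ and $\kappa\le\kappa_0$, the following holds with probability at least $1-4\delta$.

Let $W$ be the result of $\lceil1/(4\alpha)\rceil$ steps of size $\alpha$ on the first task. Let $W'$ be obtained from $W$ by further steps of size $\sigma\rho/4$ on the same task, until their duration reaches $2K\alpha\log(1/\alpha)$. Then $\|W-W'\|_F=O(\alpha\log(1/\alpha))$, and both networks have $\err_+\le1/n$. On the second task, gradient descent with step-size $\alpha$ reaches $\err_-\le1/n$ in $O(C/\alpha)$ steps from $W$, but has $\err_-\ge1/2-1/n$ at every step from $W'$.
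\end{corollary}

\section{Proofs}\label{sec:proofs}
This section states the lemmas behind the two theorems and explains how they fit together. Appendix~\ref{app} contains the full proofs.

We work with the rescaled neurons $v_j=\sqrt m\,w_j$, so that $f_t(x):=f(x;W^{(t)})=\frac1m\sum_js_j\phi(\ip{v_j^{(t)}}{x})$. Let $g(u)=1/(1+e^u)$. Within a given phase, let $y(\mu)$ be the clean label of cluster $\mu$. In the second phase $y(\mu)=-\tilde y(\mu)$, and we read $\calN=\emptyset$ and $\eta_\mu=0$. Since $g(-u)=1-g(u)$, the update $\Delta v_j^{(t)}=v_j^{(t+1)}-v_j^{(t)}$ is
\begin{equation}\label{eq:update}
\Delta v_j^{(t)}=\frac{\alpha_ts_j}{n}\sum_{\mu\in\calM}y(\mu)\sum_{i\in I_\mu}\Big(g\big(y(\mu)f_t(x_i)\big)-\ind[i\in\calN]\Big)\phi'(\ip{v_j^{(t)}}{x_i})\,x_i .
\end{equation}
We say that neuron $j$ \emph{supports} $\mu$ if $s_j=y(\mu)$ and \emph{opposes} $\mu$ otherwise. These roles are exchanged at step $T$. Define
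\[
F_\mu^{(t)}=y(\mu)f_t(\mu),\qquad r_\mu^{(t)}=g(F_\mu^{(t)})-\eta_\mu,\qquad \theta_j^{(t)}(\mu)=\frac{\ip{v_j^{(t)}}{\mu}}{\sigma\|v_j^{(t)}\|}.
\]
These are the margin at $\mu$, the residual at $\mu$, and the signed distance from $\mu$ to the neuron's hyperplane in standard deviations. When the phase matters we put hats on second-phase quantities, so that $\hat F_\mu^{(T)}=-F_\mu^{(T)}$ and $\hat r_\mu^{(T)}=1-g(F_\mu^{(T)})$.

\subsection{Properties of the Samples, the Initialization and a Single Step}
By Paouris' inequality~\cite{Pao06}, there is an absolute constant $C_1$ such that $\eps:=C_1\sigma\sqrt d\le C_1/C$ satisfies $\P(\|z\|>\eps)\le e^{-\sqrt d}$. Let
\[
\calZ=\big\{z:\ \|z\|\le\eps,\ \ |\ip{z}{\mu_k}|\le C^{-1/4}\sigma\sqrt d\ \text{ for }k=1,2\big\},
\]
and let $\Pi$ be the projection onto the orthogonal complement of $\mu_1$ and $\mu_2$.

\begin{lemma}\label{lem:good}
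We have $\P(z\notin\calZ)\le\delta/(10n)$. With probability at least $1-\delta$, the following hold for all $\mu\in\calM$.
\begin{enumerate}[label=(G\arabic*)]
\item Every $z_i$ lies in $\calZ$.
\item $\frac1n\sum_i|\ip{z_i}{u}|\le2\sigma\|u\|$ for all $u\in\R^d$.
\item $|I_\mu|/n=1/4+O(\kappa)$ and $|I_\mu\cap\calN|/n=\eta_\mu/4+O(\kappa)$. For every open or closed halfspace $H$,
\[
\tfrac1n|\{i\in I_\mu:x_i\in H\}|=\tfrac14\P(\mu+z\in H)+O(\kappa).
\]
In the Gaussian model, the same holds for $I_\mu\cap\calN$ with $\eta_\mu/4$ in place of $1/4$.
\item $\|v_j^{(0)}\|\le2\rho$ and $\|\Pi v_j^{(0)}\|\ge\rho/2$ for all $j$, and $\frac1m\sum_j|\ip{v_j^{(0)}}{\mu}|\le\kappa$.
\item At least $m/5$ neurons have $s_j=\tilde y(\mu)$ and $\theta_j^{(0)}(\mu)\ge\sqrt C$.
\end{enumerate}
\end{lemma}

Following~\cite{FCB23}, we call this event a \emph{good run}, and we assume it from now on. The next lemma describes the update along a cluster mean. Put $B_t=2\rho+2\tau_t$ and $e_t=\kappa+\sigma B_t$. In the formulas for a single step, $\pm$ stands for $+$ if $j$ supports $\mu$ and for $-$ if it opposes $\mu$.

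\begin{lemma}\label{lem:step}
In either phase, the following hold for every $j$ and $\mu$, with $\theta=\theta_j^{(t)}(\mu)$.
\begin{enumerate}[label=(\alph*)]
\item $\|\Delta v_j^{(t)}\|\le2\alpha_t$, $\|\Pi\Delta v_j^{(t)}\|\le2\sigma\alpha_t$, $|\ip{\Delta v_j^{(t)}}{\mu}|\le0.51\alpha_t$ and $\|v_j^{(t)}\|\le B_t$. If $\tau_t\le L+2$, then $e_t=O(\kappa)$ and $c\le r_\mu^{(t)}\le1$.
\item If $\theta>0$, then $\ip{\Delta v_j^{(t)}}{\mu}=\pm\frac{\alpha_t}4r_\mu^{(t)}+O\big(\alpha_t(e_t+\exp(-\theta))\big)$.
\item In the Gaussian model, with $\Phi$ the standard normal distribution function and $v_j^{(t)}\neq0$,
\[
\ip{\Delta v_j^{(t)}}{\mu}=\pm\frac{\alpha_t}4\Big(r_\mu^{(t)}\Phi(\theta)-r_{-\mu}^{(t)}\Phi(-\theta)\Big)+O(\alpha_te_t).
\]
\item Suppose steps $t,\dots,t'-1$ lie in one phase, and let $E=\sigma B_{t'}\log d+e_{t'}(\tau_{t'}-\tau_t)+\max_{t\le k<t'}\alpha_k$. From $t$ to $t'$, the activation $\phi(\ip{v_j}{\mu})$ rises by at most $O(E)$ if $j$ opposes $\mu$, and falls by at most $O(E)$ if $j$ supports $\mu$. Hence $F_\mu^{(t')}\ge F_\mu^{(t)}-O(E)$.
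\end{enumerate}
\end{lemma}

\subsection{Large Steps Keep Neurons on Both Sides}
In this subsection we assume the hypotheses of Theorem~\ref{thm:large}. A fraction of order $\sigma\sqrt d$ of the neurons opposing $\mu$ start with a hyperplane that cuts through the clusters $\pm\mu$. The first step of such a neuron depends on where the cut falls, and this spreads the neurons over an interval of length proportional to $\alpha$. Divide $[-0.12\alpha,0.12\alpha]$ into equal \emph{cells} whose length is between $\alpha^2/200$ and $\alpha^2/100$.

\begin{lemma}\label{lem:spread}
Outside an event of probability $\delta$, for every $\mu$ and every cell, at least $c\alpha\sigma\sqrt d\,m$ of the neurons opposing $\mu$ have $\ip{v_j^{(1)}}{\mu}$ in that cell.
\end{lemma}

By Lemma~\ref{lem:step}(b), a later step moves this coordinate down by about $\alpha r_\mu/4$ if it is positive and up by about $\alpha r_{-\mu}/4$ if it is negative, unless it is very near zero. This map exchanges the two parts of $[-\alpha r_\mu/4,\alpha r_{-\mu}/4]$; equivalently, it is a rotation of a circle. The interval changes slowly, so much of the spread survives.

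\begin{lemma}\label{lem:rotation}
If the conclusion of Lemma~\ref{lem:spread} holds, then for every $\mu$, at least $c\sigma\sqrt d\,m$ of the neurons that oppose $\mu$ in the first phase have $\ip{v_j^{(T)}}{\mu}\ge\alpha/100$.
\end{lemma}

These are the weak features that the second phase amplifies.

\subsection{Small Steps Send All Neurons to One Side}
In this subsection we assume the hypotheses of Theorem~\ref{thm:small} and consider times $\tau_t\le L+2$. By (G4), Lemma~\ref{lem:step}(a) and $\rho\ge C\sigma$,
\begin{equation}\label{eq:norms}
\rho/4\le\|v_j^{(t)}\|\le B:=2L+5\qquad\text{for every }j.
\end{equation}
The lower bound is what allows us to control every neuron, however wide the network is. The main term in Lemma~\ref{lem:step}(c) vanishes when $\theta$ equals the \emph{pivot}
\[
\vartheta_\mu^{(t)}:=\Phi^{-1}\bigg(\frac{r_{-\mu}^{(t)}}{r_\mu^{(t)}+r_{-\mu}^{(t)}}\bigg),
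\]
which does not depend on the neuron. For given $j$ and $\mu$, we measure the displacement from the pivot by
\[
\zeta^{(t)}=\theta_j^{(t)}(\mu)-\vartheta_\mu^{(t)},\qquad D^{(t)}=\sigma\|v_j^{(t)}\|\,\zeta^{(t)}=\ip{v_j^{(t)}}{\mu}+O(\sigma).
\]
Each of $\vartheta$, $\zeta$ and $D$ changes sign when $\mu$ is replaced by $-\mu$.

\begin{lemma}\label{lem:rec}
There are constants $c_1\le1\le K_1$ such that, within either phase, $D^{(t+1)}=D^{(t)}\pm\alpha_th_t$, where:
\begin{itemize}
\item if $|\zeta^{(t)}|\ge K_1\kappa$, then $h_t$ has the sign of $\zeta^{(t)}$ and $c_1\min\{1,|\zeta^{(t)}|\}\le|h_t|\le\min\{1,|\zeta^{(t)}|\}$;
\item otherwise $|h_t|\le K_1\kappa$.
\end{itemize}
\end{lemma}

Thus the pivot attracts opposing neurons, provided the steps are too small to overshoot it, and it repels supporting neurons at any step-size.

\begin{lemma}\label{lem:attract}
Every neuron that opposes $\mu$ in the first phase has $|\theta_j^{(T)}(\mu)-\vartheta_\mu^{(T)}|\le3K_1\kappa$.
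\end{lemma}

\begin{lemma}\label{lem:repel}
Consider a phase that starts at step $t_0$ and has step-sizes at most $\alpha_*$, where $\alpha_*\ge\sigma$. If $j$ supports $\mu$ and $\zeta^{(t_0)}\ge\zeta_0$ for some $\zeta_0\in[K_1\kappa,1]$, then throughout the phase $D^{(t)}>0$ and
\[
D^{(t)}\ge c_1(\tau_t-\tau_{t_0}-\lambda),\qquad\text{where}\quad\lambda=O\Big(\alpha_*+\frac{\alpha_*\log(1/\zeta_0)}{\log(1+\alpha_*/\sigma)}\Big).
\]
\end{lemma}

The central point is that the pivot jumps when the labels change, and that the jump is larger than the remaining spread of the neurons. Without label noise, the jump is caused by the random difference between the numbers of neurons that learned $\mu$ and $-\mu$. The cluster with more neurons has the smaller residual before the switch and the larger residual after it.

\begin{lemma}\label{lem:jump}
Outside an event of probability $\delta$, we have $|\vartheta_\mu^{(T)}-\hat\vartheta_\mu^{(T)}|\ge4K_1\kappa$ for every $\mu$.
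\end{lemma}

Together these lemmas send all positive neurons to a single mean $\nu_+\in\{\pm\mu_2\}$ and all negative neurons to a single mean $\nu_-\in\{\pm\mu_1\}$.

\subsection{Abandoned Clusters Are Never Recovered}
The errors in Lemma~\ref{lem:step} accumulate with time, so a different argument is needed for unbounded horizons. We bound all errors by the cumulative loss derivatives on the clusters $\nu_+$ and $\nu_-$, and show that these two quantities stay comparable. The latter step is in the spirit of the loss-ratio bound of Chatterji and Long~\cite{CL21}.

\begin{lemma}\label{lem:trap}
Let $0<\gamma\le1\le B$ and $\eps\le\gamma/(200B)$. Let $\nu_+\in\{\pm\mu_2\}$ and $\nu_-\in\{\pm\mu_1\}$. Suppose that at some step $t_0\ge T$, every neuron has $\ip{v_j^{(t_0)}}{\nu_{s_j}}\ge\gamma$ and $\|v_j^{(t_0)}\|\le B$. Then
\begin{equation}\label{eq:trap}
\ip{v_j^{(t)}}{\nu_{s_j}}>\eps\|v_j^{(t)}\|\qquad\text{for all }j\text{ and all }t\ge t_0.
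\end{equation}
Moreover, the steps $k\in[t_0,t)$ at which $\phi(W^{(k)}x_i)\ne0$ for some $i\in I_{-\nu_+}\cup I_{-\nu_-}$ have total duration at most $6mn\big(B+12\log(1+e^{3B}\tau_t)\big)$.
\end{lemma}

By~\eqref{eq:trap}, no neuron of sign $s$ is active within distance $\eps$ of $-\nu_s$. The network therefore cannot output the new label $s$ there.

\section{Discussion}
We have shown that two networks with the same training predictions and nearly the same weights can differ completely in what they are able to learn next. When $n\gg d$, the large step-size in~\cite{FCB23} is unnecessary for learning XOR, but it keeps a supply of random features available for a second task. That supply is stored in an oscillation which is of no use for the first task, and which a cool-down removes.

Several cases remain open. Our theorems leave a gap: for $\sigma^2$ of order $1/d$, constant $\rho$ and $n\ge d^2$, they do not cover step-sizes between roughly $d^{-1/2}$ and $d^{-1/4}$. Theorem~\ref{thm:small} needs the width bound (i) when the noise is exactly symmetric, and it does not treat initializations with $\rho<C\sigma$. Finally, as in~\cite{FCB23}, the output layer is fixed. Part 2 of Theorem~\ref{thm:small} addresses refitting that layer after the second phase, but we have not analyzed training both layers together.

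\appendix
\section{Omitted Proofs from Section~\ref{sec:proofs}}\label{app}
We use the following facts from~\cite[Theorem 5.1, Lemmas 5.5 and 5.7]{LV07}. For every unit vector $u$, the variable $\ip{u}{z}/\sigma$ is isotropic and log-concave, its density is at most $1$, and
\begin{equation}\label{eq:tail}
\P(|\ip uz|\ge\sigma a)\le\exp(1-a)\qquad\text{for all }a\ge0.
\end{equation}
Also, $\sigma\theta_j^{(0)}(\mu)$ is a coordinate of a uniformly random unit vector. Hence $\theta_j^{(0)}(\mu)$ is symmetric, with density at most $\sigma\sqrt d$.

\subsection{Properties of the Samples, the Initialization and a Single Step}
\subsubsection{Proof of Lemma~\ref{lem:good}}
By Paouris' inequality, \eqref{eq:tail} and (A1),
\[
\P(z\notin\calZ)\le\exp(-\sqrt d)+2\exp(1-C^{-1/4}\sqrt d)\le7(\delta/n)^{C^{1/4}}\le\delta/(10n).
\]
It suffices to show that each of the five properties fails with probability at most $\delta/5$. For (G1) this is a union bound.

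By~\cite{ALPT10}, if $n/d$ exceeds an absolute constant, the empirical second moment matrix of $n$ independent copies of an isotropic log-concave vector has norm at most $2$ with probability at least $1-e^{-c\sqrt d}$. With (A1), (A3) and Cauchy--Schwarz, this gives (G2).

The events counted in (G3) form a bounded number of classes of VC dimension $O(d)$. Their empirical frequencies are therefore uniformly within $O(\sqrt{(d+\log(1/\delta))/n})=O(\kappa)$ of their probabilities, by~\cite[Theorem 8.3.23]{Ver18} and the bounded differences inequality.

Since $v_j^{(0)}\sim\mathsf N(0,\rho^2I_d/d)$, the norm bounds in (G4) fail with probability $O(me^{-cd})$, and the average in (G4) exceeds $2\rho/\sqrt d\le\kappa$ with probability at most $e^{-cm}$. Both are small enough by (A1) and (A5). Finally, $\P(\theta_j^{(0)}(\mu)\ge\sqrt C)\ge1/2-1/\sqrt C$, so (G5) follows from Hoeffding's inequality and (A5). \qed

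\subsubsection{Proof of Lemma~\ref{lem:step}}
The coefficient of each $x_i$ in~\eqref{eq:update} is at most $\alpha_t/n$ in absolute value, and $\|x_i\|\le2$. This bounds $\|\Delta v_j^{(t)}\|$ and $\|v_j^{(t)}\|$. By (G2), replacing each final factor $x_i$ by its cluster mean changes the update by a vector of norm at most $2\sigma\alpha_t$, which gives the bound on $\Pi\Delta v_j^{(t)}$. After this replacement only the clusters $\pm\mu$ contribute along $\mu$, so $|\ip{\Delta v_j^{(t)}}{\mu}|\le(1/2+O(\kappa))\alpha_t$. The last claim of (a) follows from $|F_\mu^{(t)}|\le B_t$ and $\eta_\mu\le4/C$.

By (G2) again, the average over all samples of $|f_t(x_i)-f_t(x_i-z_i)|$ is at most $2\sigma B_t$. As $g$ is $\frac14$-Lipschitz,
\begin{equation}\label{eq:drift}
\begin{gathered}
\ip{\Delta v_j^{(t)}}{\mu}=\pm\alpha_t(A_\mu-A_{-\mu})+O(\alpha_te_t),\\
\text{where}\quad A_\mu=\frac1n\sum_{i\in I_\mu}\big(g(F_\mu^{(t)})-\ind[i\in\calN]\big)\phi'(\ip{v_j^{(t)}}{x_i}).
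\end{gathered}
\end{equation}
The factor $\phi'$ lies between the indicators of an open and a closed halfspace. If $\theta>0$, then by (G3) and~\eqref{eq:tail} it equals $1$ on $I_\mu$ and $0$ on $I_{-\mu}$, with $O(n(\kappa+\exp(-\theta)))$ exceptions. This proves (b). In the Gaussian model, (G3) gives $A_\mu=r_\mu^{(t)}\Phi(\theta)/4+O(\kappa)$ and $A_{-\mu}=r_{-\mu}^{(t)}\Phi(-\theta)/4+O(\kappa)$, which proves (c).

For (d), let $u_k=\ip{v_j^{(k)}}{\mu}$ and $h=\sigma B_{t'}\log d$. The residuals are positive in both phases. Whenever $u_k>h$ we have $\theta\ge\log d$, so by (b) an opposing neuron gains at most $O(\alpha_ke_{t'})$ and a supporting neuron loses at most this much. For an opposing neuron, apply this after the last index at which $u_k\le h$, or from $t$ if there is none. For a supporting neuron, apply it until the first such index. Either there is none, or $u_t\le h+O(e_{t'}(\tau_{t'}-\tau_t))$, and in both cases the claim follows. \qed

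\subsubsection{Proof of Proposition~\ref{prop:first}}
Suppose $j$ supports $\mu$ and $\theta_j^{(t)}(\mu)\ge\sqrt C$. By Lemma~\ref{lem:step}(a,b), the next step raises $\ip{v_j}{\mu}$ by at least $c\alpha_t$, while $\sqrt C\sigma\|v_j\|$ rises by at most $2\alpha_t/\sqrt C$. So the inequality $\theta_j(\mu)\ge\sqrt C$ persists, and the $m/5$ neurons in (G5) have $\ip{v_j^{(T)}}{\mu}\ge c/4$. By (G4) and Lemma~\ref{lem:step}(d), the opposing neurons subtract $O(\kappa+C^{-1/2})$ from $F_\mu^{(T)}$. Since $f_T$ is $B_T$-Lipschitz and $\eps\le C_1/C$, we obtain
\begin{equation}\label{eq:margin}
\tilde y(\mu)f_T(\mu+z)\ge c\qquad\text{for all }\mu\in\calM,\ z\in\calZ.
\end{equation}
The proposition follows from (G1) and the bound on $\P(z\notin\calZ)$. \qed

\subsection{Large Steps Keep Neurons on Both Sides}
\subsubsection{Proof of Lemma~\ref{lem:spread}}
Condition on a sample satisfying (G1)--(G3), fix $\mu$, and define
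\[
H(v)=-\frac1{2n}\sum_{i\in I_\mu}y_i\tilde y_i\phi'(\ip v{x_i})+\frac1{2n}\sum_{i\in I_{-\mu}}y_i\tilde y_i\phi'(\ip v{x_i}).
\]
On a good run $|F^{(0)}_{\pm\mu}|\le\kappa$, so~\eqref{eq:drift} shows that every neuron opposing $\mu$ has
\begin{equation}\label{eq:firststep}
\ip{v_j^{(1)}}{\mu}=\ip{v_j^{(0)}}{\mu}+\alpha H(v_j^{(0)})+O(\alpha\kappa).
\end{equation}
Let $\alpha p$ be the center of a cell. We claim that for $v\sim\mathsf N(0,\rho^2I_d/d)$,
\begin{equation}\label{eq:cell}
\P\big(|\ip v\mu+\alpha H(v)-\alpha p|\le\alpha^2/800\big)\ge c\alpha\sigma\sqrt d.
\end{equation}

Write $v=v'+\sigma\|v'\|\xi\mu$ with $v'\perp\mu$. With probability at least $1/2$ we have $\rho/2\le\|v'\|\le2\rho$; fix such a $v'$. Then $\xi$ is a centered Gaussian with variance of order $1/(\sigma^2d)$, so its density on $[-11,11]$ is at least $c\sigma\sqrt d$. Regard $H(v)$ as a function $h(\xi)$ on this interval. With $Z=\ip{v'}{z}/(\sigma\|v'\|)$, we have
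\[
\frac{\ip{v}{\pm\mu+z}}{\sigma\|v'\|}=Z\pm\xi+\xi\ip\mu z .
\]
The last term is at most $11\sigma\log d$ in absolute value, except with probability $O(1/d)$. Since $Z$ has density at most $1$, (G3) gives
\[
\frac1n\sum_{i\in I_{\pm\mu}}\phi'(\ip v{x_i})=\frac14\P(Z>\mp\xi)+O(\kappa).
\]
By (G1), every summand is nondecreasing in $\xi$ on $I_\mu$ and nonincreasing on $I_{-\mu}$. Whatever the labels are, it follows that
\[
|h(\xi)-h(\xi')|\le|\xi-\xi'|+O(\kappa).
\]
We also have $h(\xi)=-\frac18[\P(Z>-\xi)-\P(Z>\xi)]+O(\eta+\kappa)$. By Chebyshev's inequality, $h(10)\le-0.12$ and $h(-10)\ge0.12$. Moving across $[-10,10]$ in increments of at most $\kappa$, we find $\xi_p$ with $h(\xi_p)=p+O(\kappa)$. If $|\xi-\xi_p|\le\alpha/1000$, then $|\ip v\mu|\le22\sigma\rho\le\kappa$, and the quantity in~\eqref{eq:cell} is at most $\alpha^2/1000+O(\kappa)$. As $\kappa\le\alpha^2/C$, this proves~\eqref{eq:cell}.

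Given the sample, the events in~\eqref{eq:cell} are independent across the $m/2$ opposing neurons. By Chernoff's bound, at least half the expected number occur, except with probability $\exp(-c\alpha\sigma\sqrt d\,m)$. The assumption on $m$ permits a union bound over the four means and the $O(1/\alpha)$ cells. By~\eqref{eq:firststep}, on a good run each of these neurons lands within $\alpha^2/400$ of $\alpha p$, and hence in the cell. \qed

\subsubsection{Proof of Lemma~\ref{lem:rotation}}
Let $J_t=[-\alpha r_\mu^{(t)}/4,\ \alpha r_{-\mu}^{(t)}/4]$, and let
\[
\mathcal R_t(u)=\begin{cases}u-\alpha r_\mu^{(t)}/4,&u>0,\\ u+\alpha r_{-\mu}^{(t)}/4,&u<0.\end{cases}
\]
Up to finitely many points, which we discard, $\mathcal R_t$ is a bijection of $J_t$ that preserves Lebesgue measure $|\cdot|$. By Lemma~\ref{lem:step}(a), each margin changes by at most $0.51\alpha$ per step. Since $\alpha T\le1/2$, the margins stay in $[-0.26,0.26]$ and the residuals stay in $[0.43,0.57]$. Hence
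\[
[0.02\alpha,0.1\alpha]\subset J_t,\qquad|J_t\setminus J_{t-1}|\le2\cdot\frac\alpha4\cdot\frac{0.51\alpha}4\le0.064\alpha^2.
\]

Let $u_t=\ip{v_j^{(t)}}{\mu}$ for a neuron opposing $\mu$. If $|u_t|\ge\kappa$, then $|\theta_j^{(t)}(\mu)|\ge\log d$. Lemma~\ref{lem:step}(b), applied to $\mu$ or $-\mu$, then gives $|u_{t+1}-\mathcal R_t(u_t)|\le K'\alpha\kappa$ for a constant $K'$. Put $h=(K'+1)\kappa$ and define
\[
E_1=[-0.12\alpha,0.12\alpha],\qquad E_{t+1}=\mathcal R_t\big((E_t\cap J_t)\setminus[-h,h]\big)\quad\text{for }1\le t<T.
\]
Because $\mathcal R_t$ preserves measure on $J_t$,
\[
|J_t\setminus E_{t+1}|\le|J_t\setminus E_t|+2h\le|J_{t-1}\setminus E_t|+0.064\alpha^2+2h.
\]
Initially $|J_0\setminus E_1|\le0.011\alpha$, since $r^{(0)}_{\pm\mu}\le1/2+\kappa$. Also $2hT=O(\kappa/\alpha)=O(\alpha/C)$. Summing gives $|J_{T-1}\setminus E_T|\le0.05\alpha$, and therefore $|E_T\cap[0.02\alpha,0.1\alpha]|\ge0.03\alpha$.

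Let $G\subset E_1$ consist of the points whose orbits survive all the deletions and end in $[0.02\alpha,0.1\alpha]$. Then $|G|\ge0.03\alpha$. The surviving points move as disjoint intervals that are translated at each step, and each deletion of $[-h,h]$ splits at most one of them. So $G$ is a union of at most $T$ intervals. It therefore contains whole cells of total length at least $0.03\alpha-2T\alpha^2/100\ge0.02\alpha$, which means at least $2/\alpha$ cells. By Lemma~\ref{lem:spread}, at least $c\sigma\sqrt d\,m$ opposing neurons have $u_1\in G$.

For such a neuron, let $\bar u_1=u_1$ and $\bar u_{t+1}=\mathcal R_t(\bar u_t)$. We claim that $|u_t-\bar u_t|\le K'\alpha\kappa(t-1)$. If this holds at $t<T$, then $|\bar u_t|>h$ implies that $u_t$ has the sign of $\bar u_t$ and that $|u_t|\ge\kappa$. So $\mathcal R_t$ translates both by the same amount, and the claim holds at $t+1$. Thus $u_T\ge0.02\alpha-K'\kappa\ge\alpha/100$. \qed

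\subsubsection{Proof of Theorem~\ref{thm:large}}
Let $c_0$ be the constant in Lemma~\ref{lem:rotation}, and take $K\ge48/c_0$ and $S=K/(\sigma\sqrt d)$. Then $B_{T'}\le3S$, so $e_{T'}$ and $\sigma B_{T'}\log d$ are $O(\kappa)$, and $\kappa S=O(\alpha/C)$. In particular, $E=O(C^{-1/2})$ when Lemma~\ref{lem:step}(d) is applied between $T$ and $T'$.

Fix $\mu$. The neurons given by Lemma~\ref{lem:rotation} now support $\mu$. While $\ip{v_j}{\mu}>\sigma B_{T'}\log d$, each step adds $\alpha_t\hat r_\mu^{(t)}/4+O(\alpha_t\kappa)$ to this coordinate. The errors sum to $O(\alpha/C)$ and the coordinate starts at $\alpha/100$ or more, so it never falls to that threshold.

Suppose that $\hat F_\mu^{(t)}\le1$ for all $T\le t<T'$. Then $\hat r_\mu^{(t)}\ge g(1)>1/4$, and these neurons have $\ip{v_j^{(T')}}{\mu}\ge S/16$. Each opposing neuron has activation at most $B_T+O(E)\le2$ at $\mu$. Hence $\hat F_\mu^{(T')}\ge c_0K/16-2\ge1$. In every case, then, $\hat F_\mu^{(t)}\ge1$ for some $t\in[T,T']$, and Lemma~\ref{lem:step}(d) gives $\hat F_\mu^{(T')}\ge1/2$.

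Finally, for $z\in\calZ$ and every $j$,
\[
|\ip{v_j^{(T')}}{z}|\le\|\Pi v_j^{(T')}\|\,\eps+2B_{T'}C^{-1/4}\sigma\sqrt d\le(2\rho+2\sigma\tau_{T'})\eps+6KC^{-1/4}\le\tfrac14.
\]
So $-\tilde y(\mu)f_{T'}(\mu+z)\ge1/4$ for all $z\in\calZ$, and Lemma~\ref{lem:good} completes the proof. \qed

\subsection{Small Steps Send All Neurons to One Side}
\subsubsection{Proof of Lemma~\ref{lem:rec}}
The residuals lie in $[c,1]$ and change by $O(\alpha_t)$ per step. So the pivot is $O(1)$ and changes by $O(\alpha_t)$ per step, and $\sigma\|v_j\|\vartheta_\mu$ changes by $O(\sigma\alpha_t)$. Lemma~\ref{lem:step}(c) now gives the recursion with
\[
h_t=\tfrac14\big(r_\mu^{(t)}+r_{-\mu}^{(t)}\big)\Big(\Phi(\vartheta_\mu^{(t)}+\zeta^{(t)})-\Phi(\vartheta_\mu^{(t)})\Big)+O(\kappa).
\]
The main term has the sign of $\zeta^{(t)}$. For some $c_1\in(0,1/4]$, its absolute value lies between $2c_1\min\{1,|\zeta^{(t)}|\}$ and $\frac12\min\{1,|\zeta^{(t)}|\}$. Choose $K_1\ge1$ so that the error term is at most $c_1K_1\kappa$. Both claims follow, since $K_1\kappa\le1$ for large $C$. \qed

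\subsubsection{Proof of Lemma~\ref{lem:attract}}
If $|\zeta^{(t)}|\ge1$, then $D$ moves in the direction of zero by an amount in $[c_1\alpha_t,\alpha_t]$. Otherwise $|D^{(t)}|\le B\sigma$. In both cases,
\[
|D^{(t+1)}|\le\max\{|D^{(t)}|-c_1\alpha_t,\ B\sigma+\bar\alpha\}.
\]
As $|D^{(0)}|\le3\rho$, we have $|D^{(t)}|\le B\sigma+\bar\alpha$ whenever $\tau_t\ge1/8$. Since $\tau_T\ge1/4$ and $\bar\kappa$ is small, we may shorten the final run of small steps so that it starts after time $1/8$ and still lasts at least $K\bar\kappa$.

During this run $\alpha_t\le\sigma\|v_j^{(t)}\|$, by~\eqref{eq:norms}. If $|\zeta^{(t)}|\ge K_1\kappa$, it follows that $\alpha_t|h_t|\le|D^{(t)}|$. There is then no overshoot, and
\begin{equation}\label{eq:contract}
|D^{(t+1)}|\le|D^{(t)}|-c_1\alpha_t\min\{1,|\zeta^{(t)}|\},\qquad|\zeta^{(t)}|\ge|D^{(t)}|/(B\sigma).
\end{equation}
Under~\eqref{eq:contract}, $|D|$ falls to $B\sigma$ in time $O(\bar\alpha)$, and then below $\sigma^3$ in further time $O(\sigma\log(1/\sigma))=O(\kappa)$. But $|\zeta|\ge K_1\kappa$ forces $|D|\ge\kappa\sigma\rho/4\ge\sigma^3$. So if $K$ is large enough, then $|\zeta|<K_1\kappa$ at some step of the run.

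From then on $|\zeta|\le3K_1\kappa$. Indeed, if $|\zeta^{(t)}|<K_1\kappa$, then $|D^{(t+1)}|\le2K_1\kappa\sigma\|v_j^{(t)}\|$ and $\|v_j^{(t+1)}\|\ge(1-2\sigma)\|v_j^{(t)}\|$, which gives $|\zeta^{(t+1)}|\le3K_1\kappa$. If $K_1\kappa\le|\zeta^{(t)}|\le3K_1\kappa\le1$, then~\eqref{eq:contract} and $2\sigma\le c_1$ give
\[
|D^{(t+1)}|\le|\zeta^{(t)}|\big(\sigma\|v_j^{(t)}\|-c_1\alpha_t\big)\le|\zeta^{(t)}|\,\sigma\|v_j^{(t+1)}\|,
\]
so $|\zeta|$ does not increase. \qed

\subsubsection{Proof of Lemma~\ref{lem:repel}}
If $\zeta^{(t)}\ge\zeta_0$, then $D$ rises by at least $c_1\zeta_0\alpha_t$, while $\zeta_0\sigma\|v_j\|$ rises by at most $2\sigma\zeta_0\alpha_t$. Hence $\zeta\ge\zeta_0$ throughout, and $D$ is positive and increasing. Within time $\sigma+\alpha_*$ we have $D\ge c_1\sigma\zeta_0$. While $D<B\sigma$, each step multiplies $D$ by at least
\[
1+\frac{c_1\alpha_t}{B\sigma}\ge\Big(1+\frac{\alpha_*}\sigma\Big)^{c_1\alpha_t/(B\alpha_*)},
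\]
by Bernoulli's inequality. So $D$ reaches $B\sigma$ within time $\lambda$. After that $\zeta\ge1$, and every step adds at least $c_1\alpha_t$. \qed

\subsubsection{Proof of Lemma~\ref{lem:jump}}
\paragraph{Step 1: the first-phase margins.}
Let $\vartheta_\mu^*$ be the deterministic pivot that corresponds to the residuals $1/2-\eta_{\pm\mu}$. By (G4), $\vartheta_\mu^{(0)}=\vartheta_\mu^*+O(\kappa)$. Define
\[
\beta_\mu=\tfrac1m\big|\{j:\ s_j=\tilde y(\mu),\ \theta_j^{(0)}(\mu)>\vartheta_\mu^*\}\big|,\qquad\kappa'=\bar\kappa+\frac{\log(1/\delta)}m .
\]
Almost surely $\beta_\mu+\beta_{-\mu}=1/2$. Call a supporting neuron \emph{undecided} if $|\theta_j^{(0)}(\mu)-\vartheta_\mu^*|\le K_2\bar\kappa$, where $K_2$ is chosen so that all other supporting neurons have $|\zeta^{(0)}|\ge K_1\bar\kappa$. Neurons are undecided independently, each with probability $O(\bar\kappa)$. By Bernstein's inequality, outside an event of probability $\delta/2$ there are $O(\kappa'm)$ undecided neurons in total. They contribute $O(\kappa')$ to $F_\mu^{(t)}$.

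Apply Lemma~\ref{lem:repel} to the other supporting neurons, with $\mu$ or $-\mu$ as appropriate, $\zeta_0=K_1\bar\kappa$ and $\alpha_*=\sigma+\bar\alpha$. Here $\lambda=O((\sigma+\bar\alpha)\log(1/\bar\kappa))=O(\bar\kappa)$. Those with $\zeta^{(0)}<0$ keep $D<0$, so their activation at $\mu$ is $O(\sigma)$. Those with $\zeta^{(0)}>0$ have $\theta_j(\mu)\ge\log d$ from time $O(\bar\kappa)$ onwards, so by Lemma~\ref{lem:step}(a,b),
\[
\ip{v_j^{(t)}}{\mu}=\ip{v_j^{(0)}}{\mu}+\frac14\sum_{k<t}\alpha_kr_\mu^{(k)}+O(\bar\kappa).
\]
By Lemma~\ref{lem:step}(d), an opposing neuron has activation at most $|\ip{v_j^{(0)}}{\mu}|+O(\bar\kappa)$. Averaging over neurons and using (G4), we get
\[
F_\mu^{(t)}=\frac{\beta_\mu}4\sum_{k<t}\alpha_k\big(g(F_\mu^{(k)})-\eta_\mu\big)+O(\kappa')\qquad\text{for }t\le T.
\]
For a noise level $a\in[0,1/4]$, let $F(u,a)$ solve $\partial_uF=g(F)-a$ with $F(0,a)=0$. The sequence $F(\beta_\mu\tau_t/4,\eta_\mu)$ satisfies the last display with error $O(\bar\alpha)$. By the discrete Gr\"onwall inequality,
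\begin{equation}\label{eq:ode}
F_\mu^{(T)}=F(\beta_\mu\tau_T/4,\eta_\mu)+O(\kappa').
\end{equation}

\paragraph{Step 2: the size of the jump.}
Let $Q_\mu=r_\mu^{(T)}/\hat r_\mu^{(T)}=(1-\eta_\mu)\exp(-F_\mu^{(T)})-\eta_\mu$, which lies between two positive constants. With $\Lambda(x)=\log(\Phi(x)/\Phi(-x))$, the definition of the pivot gives
\[
\Lambda(\vartheta_\mu^{(T)})-\Lambda(\hat\vartheta_\mu^{(T)})=\log(Q_{-\mu}/Q_\mu).
\]
Since $\Lambda$ is Lipschitz on bounded sets, the jump has size at least $c|Q_{-\mu}-Q_\mu|$. Put $q(u,a)=(1-a)\exp(-F(u,a))-a$. By~\eqref{eq:ode}, $Q_{-\mu}-Q_\mu=\Gamma(\beta_\mu)+O(\kappa')$, where
\[
\Gamma(\beta)=q\big((\tfrac12-\beta)\tau_T/4,\ \eta_{-\mu}\big)-q\big(\beta\tau_T/4,\ \eta_\mu\big)
\]
is a deterministic function. It thus suffices to show, for a suitable constant $K_3$ and each of the two pairs $\pm\mu$, that $|\Gamma(\beta_\mu)|\ge K_3\kappa'$ with probability at least $1-\delta/4$.

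Differentiating the definition of $q$ shows that
\[
\partial_uq=-\psi(q,a),\qquad\psi(q,a)=\frac{(1-a)q(q+a)}{1+q},\qquad q(0,a)=1-2a.
\]
As $0\le\psi\le q$ for $q\ge0$, we have $e^{-u}/2\le q\le1-2a$. So $-1\le\partial_uq\le-c$ for $u\le L$, and consequently $c\le\Gamma'\le O(1)$ on $[0,1/2]$. Furthermore,
\[
\partial_q\psi=\frac{(1-a)(q^2+2q+a)}{(1+q)^2}\in[0,1],\qquad\partial_a\psi=\frac{q(1-2a-q)}{1+q}\ge0.
\]
The derivative $Y=\partial_aq$ solves $\partial_uY=-(\partial_q\psi)Y-\partial_a\psi$ with $Y(0)=-2$. Hence
\begin{equation}\label{eq:noise}
\partial_aq\le-2e^{-u}.
\end{equation}

\paragraph{Step 3: the jump is unlikely to be small.}
Name the pair so that $b:=\eta_\mu-\eta_{-\mu}\ge0$. The count $m\beta_\mu$ is binomial with $m/2$ trials and a success probability $p$ that satisfies $|p-1/2|\le\sigma\sqrt d\,|\vartheta_\mu^*|=O(b/C)$.

Suppose (i) holds. Since $\Gamma'\ge c$, the event $|\Gamma(\beta_\mu)|<K_3\kappa'$ confines $m\beta_\mu$ to $O(1+m\kappa')$ values, each of probability $O(m^{-1/2})$. By (i) and $m\ge C/\delta^3$, its probability is
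\[
O\Big(\bar\kappa\sqrt m+\frac{\log(1/\delta)}{\sqrt m}\Big)=O(\delta/\sqrt C)\le\delta/4.
\]

Suppose instead that (i) fails, so that (ii) holds. Then $\sqrt{\log(1/\delta)/m}\le\sqrt C\,\bar\kappa\,\delta^{-3/2}\le b/\sqrt C$, and so $\kappa'=O(b/\sqrt C)$. By Hoeffding's inequality, $|\beta_\mu-1/4|=O(b/\sqrt C)$ with probability at least $1-\delta/4$. By~\eqref{eq:noise}, $\Gamma(1/4)\ge cb$. Therefore $\Gamma(\beta_\mu)\ge cb-O(b/\sqrt C)\ge K_3\kappa'$. \qed

\subsection{Abandoned Clusters Are Never Recovered}
\subsubsection{Proof of Lemma~\ref{lem:trap}}
We use only that $\|z_i\|\le\eps$, $n/5\le|I_\mu|\le n/3$ and $\alpha_t\le1$. Let $g_i^{(k)}=g(-\tilde y_if_k(x_i))$. For a sign $s$ and a neuron $j$ with $s_j=s$, define
\[
R_s(t)=\sum_{t_0\le k<t}\frac{\alpha_k}n\sum_{i\in I_{\nu_s}}g_i^{(k)},\qquad
P_j(t)=\sum_{t_0\le k<t}\frac{\alpha_k}n\sum_{i\in I_{\nu_{-s}}}g_i^{(k)}\phi'(\ip{v_j^{(k)}}{x_i}).
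\]
Define $N_j(t)$ like $P_j(t)$, but with the cluster $-\nu_{-s}$ in place of $\nu_{-s}$. All these quantities have increments in $[0,1]$, and $P_j\le R_{-s}$. Let $R=R_++R_-$ and $U=B+R$.

We prove~\eqref{eq:trap} by induction. It holds at $t_0$; suppose that it holds at steps $t_0,\dots,t-1$. At those steps a neuron of sign $s$ is active on all of $I_{\nu_s}$ and on none of $I_{-\nu_s}$. So at every step up to and including $t$,
\begin{equation}\label{eq:decomp}
v_j=v_j^{(t_0)}+R_s\nu_s+(N_j-P_j)\nu_{-s}+\xi_j,\qquad\|\xi_j\|\le\eps(U+N_j).
\end{equation}
In particular $\|v_j\|\le(1+\eps)(U+N_j)$. The estimates in Steps 1 and 2 hold over this range of steps.

\paragraph{Step 1: the push from the abandoned clusters.}
Let $p_j=\ip{v_j^{(t_0)}}{\nu_{-s}}+N_j-P_j$, so that $p_j\ge N_j-U$. The quantity $N_j$ can increase only if $\ip{v_j}{x_i}\ge0$ for some $i\in I_{-\nu_{-s}}$. That requires $\ip{v_j}{\nu_{-s}}\le\eps\|v_j\|$, and hence $p_j\le3\eps(U+N_j)$. At such a step it follows that $N_j\le2U$ and $p_j\le9\eps U$. Since $U$ is nondecreasing and $p_j$ rises only when $N_j$ does, at all steps we have
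\begin{equation}\label{eq:bounds}
N_j\le3U,\qquad p_j\le B+9\eps U,\qquad\|\xi_j\|\le4\eps U,\qquad\|v_j\|\le5U.
\end{equation}

\paragraph{Step 2: $R_+$ and $R_-$ are comparable.}
Let $i\in I_{\nu_s}$. By~\eqref{eq:decomp} and~\eqref{eq:bounds}, a neuron of sign $s$ has $\ip{v_j}{x_i}\in[R_s-9\eps U,\ R_s+B+9\eps U]$, and a neuron of sign $-s$ has $\ip{v_j}{x_i}\le B+18\eps U$. Averaging the activations and using $\eps\le1/200$,
\begin{equation}\label{eq:livemargin}
\big|-\tilde y_if(x_i)-R_s/2\big|\le B/2+14\eps U\le B+0.07R.
\end{equation}
Suppose that $R_{-s}\ge2R_s+8B$ at some step. Then $R\le\frac32R_{-s}$, and every margin on $I_{\nu_{-s}}$ exceeds every margin on $I_{\nu_s}$ by at least
\[
\tfrac12(R_{-s}-R_s)-2B-0.14R\ge(0.25-0.21)R_{-s}\ge0.
\]
The function $g$ is decreasing and the cluster sizes differ by a factor less than $2$, so $R_{-s}-2R_s$ does not increase at this step. Hence $R_{-s}\le2R_s+9B$ throughout, and $U\le3R_s+10B$. At step $t$ we conclude that
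\[
\ip{v_j}{\nu_s}-\eps\|v_j\|\ge\gamma+R_s-9\eps U\ge(\gamma-90\eps B)+(1-27\eps)R_s>0.
\]
This completes the induction.

\paragraph{Step 3: the hidden representation.}
Since $R_s\ge(R-9B)/3$, the margins in~\eqref{eq:livemargin} are at least $R/12-3B$. So step $k$ raises $R$ by at most $\min\{1,\alpha_ke^{3B-R/12}\}$, and it raises $e^{R/12}$ by at most $\alpha_ke^{3B}$. Thus $R(t)\le12\log(1+e^{3B}\tau_t)$.

Now let $i\in I_{-\nu_s}$. By~\eqref{eq:trap}, no neuron of sign $s$ is active on $x_i$, so $g_i^{(k)}\ge1/2$. If $\phi(W^{(k)}x_i)\ne0$, then some neuron $j$ of sign $-s$ is active on $x_i$, and $N_j$ rises by at least $\alpha_k/(2n)$. As $\sum_jN_j\le3mU$, such steps have total duration at most $6mnU$. \qed

\subsection{Proof of Theorem~\ref{thm:small} and Corollary~\ref{cor}}
With probability at least $1-2\delta$, the run is good and the conclusion of Lemma~\ref{lem:jump} holds. Neither event involves the second-phase schedule. Since the pivots are odd in $\mu$, we can choose $\nu_+\in\{\pm\mu_2\}$ and $\nu_-\in\{\pm\mu_1\}$ with $\vartheta_{\nu_s}^{(T)}-\hat\vartheta_{\nu_s}^{(T)}\ge4K_1\kappa$ for both signs $s$. A neuron of sign $s$ opposes $\nu_s$ in the first phase and supports it in the second. By Lemma~\ref{lem:attract}, every such neuron has
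\[
\theta_j^{(T)}(\nu_s)-\hat\vartheta_{\nu_s}^{(T)}\ge K_1\kappa.
\]
Apply Lemma~\ref{lem:repel} with $\zeta_0=K_1\kappa$ and $\alpha_*=C^{-1/2}$. Since $1/\zeta_0\le\sqrt d\le\alpha_*/\sigma$, we have $\lambda=O(C^{-1/2})$. Therefore, for every $j$,
\begin{equation}\label{eq:escape}
\ip{v_j^{(t)}}{\nu_{s_j}}\ge c_1(\tau_t-\tau_T)-O(C^{-1/2})\qquad\text{whenever }0\le\tau_t-\tau_T\le2.
\end{equation}

We claim that $sf_t(-\nu_s+z)\le0$ for all $t\ge T$, all $z\in\calZ$ and both signs $s$. Choose $K_4$ so that the right side of~\eqref{eq:escape} exceeds $\eps B$ when $\tau_t-\tau_T\ge K_4/\sqrt C$. Before that time, $f_t(-\nu_s+z)$ has changed by $O(C^{-1/2})$ since step $T$, so by~\eqref{eq:margin} it still has its old sign $-s$. From that time until $\tau_t-\tau_T=2$, the bounds~\eqref{eq:norms} and~\eqref{eq:escape} show that no neuron of sign $s$ is active at $-\nu_s+z$. Finally, let $t_0$ be the first step with $\tau_{t_0}-\tau_T\ge1$, if there is one. Lemma~\ref{lem:trap} applies at $t_0$ with $\gamma=c_1/2$, because $\eps\le C_1/C$, and it gives the claim for all $t\ge t_0$.

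The cluster $-\nu_s$ has label $s$ in the second phase, so part 1 follows from the claim and Lemma~\ref{lem:good}. Part 2 follows from Lemma~\ref{lem:trap}, since the second-phase steps before $t_0$ last at most $2$ in total. This proves the theorem.

For Corollary~\ref{cor}, take $L=1$. For fixed $\alpha$, small $\kappa_0$ and large $m_0$, the hypotheses of Theorem~\ref{thm:large} hold for $W$. For $W'$ we have $\rho\ge C\sigma$ and $\bar\kappa\le2\alpha\log(1/\alpha)$, so the cool-down is long enough, and (ii) holds once $\alpha$ is small. Both networks satisfy~\eqref{eq:margin} on a good run. By Lemma~\ref{lem:step}(a), $\|W-W'\|_F$ is at most twice the duration of the cool-down. \qed

\end{document}
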